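# Learning-based diagnosis and repair when agents lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator routes $T$ tasks through an acyclic network of services. The transition probabilities are fixed and unknown, and any service may end a task. Only the final outcome of a task can be verified. Agents report whether the task passed through their nodes, but an unknown coalition, taken from a known family, lies arbitrarily while still providing its services.

We determine the minimax regret for every network and every family of coalitions, up to factors polynomial in the network size and $\log T$. It is $\min\{T,\sqrt{MT}\}$, where $M$ measures how hard it is to steer a task blindly through an unbroken stretch of liars. If these stretches have logarithmic length, $M$ is polynomial, even when most agents lie and the best plan needs their services. In the layered network studied by Roos, with randomly placed liars, $M$ changes from polynomial to exponential at the threshold of oriented percolation.

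## 1 Introduction

When a task that passed through many hands ends badly, the fastest way to find the cause is to ask the agents involved [14]. These agents, however, have a stake in the answer. Roos [13] therefore proposed to learn a diagnosis and a repair from the final outcomes of tasks. He proved convergence, observed that learning is slow, and asked whether it could induce agents to take part honestly in a faster, collaborative diagnosis.

Behind this proposal lies a more basic question. *How much of the speed of collaborative diagnosis survives if nobody knows which agents tell the truth?* Avoiding every suspect is no solution, because a liar may be the best provider of a service. Nor can we vote, because liars may form a majority and each agent sees only its own part of a task.

We answer the question for acyclic networks in which a coordinator chooses the routing, outcomes are observed correctly, and liars falsify reports but do not change their services over time. To a network $G$ and a family $\mathcal B$ of possible coalitions we assign a number $M=M(G,\mathcal B)$, the *opacity*. With $n$ nodes and at most $A$ services per node, the minimax regret over $T$ tasks satisfies

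$$c\,\min\Big\{T,\sqrt{MT/n}\Big\}\;\le\;R^*_T(G,\mathcal B)\;\le\;1200\,n^7A^{5/2}\lceil\ln(2T^3)\rceil^2\sqrt{MT}\tag{1}$$

for a universal constant $c>0$. The polynomial factor has not been optimized. The opacity ranges from 1 to exponential in $n$, and it is at most $A^{2(r-1)}$ if a task can never meet more than $r$ liars in a row. So an occasional honest agent suffices, and the coordinator need not know which agent that is. The method uses reports only to choose experiments. It judges services by verified outcomes alone, so that with high probability no lie leads to the rejection of an optimal service.

Earlier work covers the two extremes. If all visited nodes are observed, the regret is a polynomial times $\sqrt T$ [3]. If none are observed, Zhuo, Gupta and Nagarajan [17] obtain $\sqrt T$ regret with a factor exponential in the depth, and show that such a factor is necessary. Work on robust reinforcement learning bounds the number of corrupted episodes [10], assumes an honest majority of learners [6], or considers hidden attacks on actions [15]. Secure routing and failure localization seek to locate a bad link so that it can be avoided [2, 5]. We know of no earlier regret characterization in which an unknown set of nodes may misreport in every task.

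Several of our tools are borrowed. Families of coalitions are the adversary structures of Hirt and Maurer [9]. We learn plans backwards as in policy search by dynamic programming [4]. Plans learned for auxiliary targets are used for exploration in [12, 16], and our truncated flow is close in spirit to the truncated policies of [11]. Comparing plans that differ at one node, and eliminating services in phases, both occur in [17].

Section 2 gives the model. Section 3 proves both sides of (1). Section 4 applies the result to specific networks and to incentives, and Section 5 concludes.

## 2 The model

We use the service networks of [13] with a single type of task. A *network* $G$ has nodes $N=\{1,\dots,n\}$, and every task starts at node 1. A node records both where a task is and what condition it is in. At node $u$ there is a set $S(u)$ of services, with $1\le|S(u)|\le A$. Service $a\in S(u)$ has a set $E(u,a)\subseteq\{u+1,\dots,n\}$ of possible next nodes.

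A *route* is a sequence $u_1,a_1,u_2,\dots,a_{r-1},u_r$ with $u_{i+1}\in E(u_i,a_i)$. We assume that every node can be reached by a route from node 1, and that some node has at least two services.

A task ends in an outcome from a finite set $D$. Each outcome has a utility in $[0,1]$. The set $D$ contains a success $d$ of utility 1 and a failure $f$ of utility 0. A *behavior* $e$ gives each service a probability distribution $e(u,a,\cdot)$ on $E(u,a)\cup D$. Thus any service may end the task with any outcome. The behavior is unknown and does not change over time.

A *plan* $\pi$ selects a service $\pi(u)$ at every node. It *agrees* with a route if $\pi(u_i)=a_i$ for all $i<r$. We use the following notation.

- $\mu^\pi(u)$ is the probability that a task visits $u$. It depends only on the services selected at nodes before $u$.
- $V^\pi(u)$ is the expected utility from node $u$, and $V(\pi)=V^\pi(1)$.
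- $Q^\pi(u,a)$ is the expected utility of using $a$ at $u$ and following $\pi$ afterwards.
- $V^*(u)$ and $Q^*(u,a)$ are the optimal values, and $V^*=V^*(1)$. Service $a$ is *optimal* at $u$ if $Q^*(u,a)=V^*(u)$.

For task $t$, a coordinator chooses a plan $\pi_t$. It observes the utility of the outcome and receives one *claim* from each node, a bit stating whether the task visited that node. It has no other information about the path.

The nodes of an unknown *coalition* $B$ are liars. Their claims may depend on $e$, on the whole history, and on the current plan, path and outcome. All other claims are true. The coordinator knows $G$, $T$ and a nonempty family $\mathcal B$ that contains $B$. Its *regret* is

$$\mathbb E\sum_{t=1}^T\big(V^*-V(\pi_t)\big).$$

The minimax regret $R^*_T(G,\mathcal B)$ is the infimum over coordinators of the supremum over $e$, over $B\in\mathcal B$ and over lying strategies.

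We now define the opacity. For nodes $v\le w$ of $B$, let $F^e_{B,v,w}(\pi)$ be the probability that a task at $v$ reaches $w$ without leaving $B$. This probability is 1 if $v=w$.

**Definition 1.** A *lock* is a tuple $\theta=(B,v,w,e)$ with $B\in\mathcal B$ such that $F_\theta:=F^e_{B,v,w}$ equals 1 for some plan. For $M\ge1$, a distribution $\nu$ on plans is an *$M$-key* if

$$\mathbb E_{\rho\sim\nu}\,F_\theta(\rho)^2\ge 1/M\qquad\text{for every lock }\theta.$$

The *opacity* $M(G,\mathcal B)$ is the least $M\ge1$ for which an $M$-key exists.

The uniform distribution is an $A^n$-key, and the least value is attained by compactness. The opacity does not depend on the actual behavior. Section 4 bounds it by counting routes.

## 3 Learning from unverified claims

Fix an $M$-key $\nu$. The coordinator will gradually remove services, so we work with nonempty sets $S'(u)\subseteq S(u)$ of *admitted* services. A plan is admitted if all its services are. For any plan $\rho$, let $\rho'$ be the result of replacing each removed service by a fixed admitted one.

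*The first question is whether a key remains useful for an arbitrary behavior, after services have been removed.*

**Proposition 1.** *Let $B\in\mathcal B$, let $v\le w$ be nodes of $B$, let $e$ be any behavior, and write $F=F^e_{B,v,w}$. For every admitted plan $\pi$,*

$$\mathbb E_{\rho\sim\nu}F(\rho')^2\ge F(\pi)^2/M.$$

*Proof.* We may assume $v<w$ and $F(\pi)>0$. We apply Doob's transform. Put $h(u)=F^e_{B,u,w}(\pi)$ for $u\in B$ with $u\le w$, and $h(u)=0$ otherwise. For $u<w$ with $h(u)>0$, define

$$\tilde e(u,\pi(u),u')=e(u,\pi(u),u')\,h(u')/h(u).$$

These probabilities sum to 1. Let every other service lead to $f$. Under $\tilde e$, the plan $\pi$ takes a task from $v$ to $w$ inside $B$ with certainty. Hence $\theta=(B,v,w,\tilde e)$ is a lock.

The factors $h$ telescope along a route. So $F(\pi)F_\theta(\rho)$ is the total $e$-probability of the routes from $v$ to $w$ inside $B$ that agree with both $\pi$ and $\rho$. Since $\pi$ is admitted, these routes also agree with $\rho'$. Therefore $F(\rho')\ge F(\pi)F_\theta(\rho)$. Square and take expectations. □

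*The next question is how to compare the services at a node without seeing whether a task gets there.* We sample at several scales, following Levin's work-investment strategy (see [8]).

Suppose we can draw a random object $\rho$, and can make observations in $[0,1]$ for each drawn $\rho$ and each of at most $A$ options. Let $0<\tau\le1$, let $J=\lceil\log_2(2/\tau)\rceil$, and let $L\ge J$ be an integer.

**Procedure Compare.** For $j=1,\dots,J$, draw $\lceil 6JL\,4^{-j}/\tau^2\rceil$ independent copies of $\rho$. For each copy and each option, average $8L\,4^j$ observations. Mark every option whose average is more than $2^{-j}/2$ below another average for the same copy. At the end return an unmarked option, or any option if all are marked.

**Proposition 2.** *Compare makes at most $220AL^4/\tau^2$ observations, whatever their values. Suppose that each observation for $(\rho,a)$ has conditional mean $b(\rho)+\mu(\rho)q(a)$ given the past, where $\mu$ and $q$ take values in $[0,1]$. Then, except with probability at most $220AL^4\tau^{-2}\exp(-L)$, the returned option $a$ satisfies*

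$$\big(\max\nolimits_{a'}q(a')-q(a)\big)\sqrt{\mathbb E\,\mu(\rho)^2}\le\tau .$$

*Proof.* Since $4^J\le16/\tau^2$, the number of observations is at most

$$A\Big(48J^2L^2/\tau^2+\tfrac{32}{3}L\,4^J\Big)\le220AL^4/\tau^2 .$$

By the Hoeffding–Azuma inequality, an average at scale $j$ errs by more than $2^{-j}/4$ with probability at most $2\exp(-L)$. If no such error occurs, a best option is never marked.

Consider an option that violates the claimed inequality. Let $g$ be its gap and put $Y=g\mu(\rho)$, so that $\mathbb EY^2>\tau^2$. We have

$$Y^2\le\tau^2/4+\sum_{j=1}^J4\cdot4^{-j}\,\mathbf 1\{Y>2^{-j}\}.$$

Hence $P(Y>2^{-j})\ge4^j\tau^2/(6J)$ for some $j$. Except with probability $\exp(-L)$, a copy drawn at that scale has $Y>2^{-j}$. If the averages are accurate, this copy marks the option. A union bound over all averages and options completes the proof. □

We can now describe how to learn a repair. The coordinator treats each node in turn as a destination, and learns a plan that maximizes the claims of that node. For a liar this plan may be worthless, but it only takes up a bounded share of later experiments. For $0<\varepsilon\le1$, put

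$$C=\sqrt{n^5A^2M},\qquad \tau=\frac{\varepsilon}{2n^2C},\qquad T_\varepsilon=\frac{880\,n^{11}A^3ML^4}{\varepsilon^2}.$$

**Procedure Learn($\varepsilon$).** For $z=2,\dots,n+1$, construct a plan $\sigma_z$ on the nodes before $z$. The plan $\sigma_1$ is empty. The services $\sigma_z(u)$ are chosen in the order $u=z-1,\dots,1$, each by one call of Compare with options $S'(u)$.

In this call, $\rho$ is a choice of services at the nodes before $u$. It is empty if $u=1$, and is otherwise drawn as follows.

1. Choose a pair $v\le w<u$ uniformly at random.
2. Use $\sigma_v$ at the nodes before $v$.
3. Use uniformly random admitted services at $v$ and at $w$.
4. At the remaining nodes before $u$, use an independent sample from $\nu$ with removed services replaced.

An observation for $(\rho,a)$ executes one task. It uses $\rho$ before $u$, service $a$ at $u$, the plan $\sigma_z$ between $u$ and $z$, and fixed admitted services from $z$ on. The observed value is the claim of $z$ if $z\le n$, and the utility if $z=n+1$. The output is $\sigma=\sigma_{n+1}$.

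To state the guarantee, let $\pi[u]\sigma$ be the plan that uses $\pi$ before node $u$ and $\sigma$ from $u$ on. Call $\sigma$ *$\varepsilon$-safe* if

$$V(\pi[u]\sigma)\ge V(\pi)-\varepsilon\qquad\text{for all admitted }\pi\text{ and }1\le u\le n+1 .$$

Taking $u=1$ shows that a safe plan is nearly the best admitted plan.

We also allow for liars that $\mathcal B$ does not foresee. For a set $X$ of nodes, let $V_X^\pi(u)$ be the expected utility from $u$ when a task that visits $X$ counts as 0.

**Theorem 1.** *Let the set of liars be $B\cup X$, where $B\in\mathcal B$ and $X$ is any set disjoint from $B\cup\{1\}$. Learn($\varepsilon$) executes at most $T_\varepsilon$ tasks. With probability at least $1-T_\varepsilon\exp(-L)$:*

1. *$V(\sigma)\ge V^\pi_X(1)-\varepsilon$ for every admitted plan $\pi$;*
2. *if $X=\emptyset$, then $\sigma$ is $\varepsilon$-safe.*

*Proof.* There are at most $n^2$ calls of Compare, which gives the bound on the number of tasks.

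Call node 1 and the nodes outside $B\cup X$ *witnesses*. For a witness $z>u$, let $q_z(u,a)$ be the probability of reaching $z$ by using $a$ at $u$ and then $\sigma_z$. Put $q_{n+1}=Q^\sigma$. Define

$$g_z(u)=\max_{a\in S'(u)}q_z(u,a)-q_z(u,\sigma_z(u)),\qquad \omega(u)=\sqrt{\mathbb E\,\mu^\rho(u)^2},$$

where $\rho$ is drawn as in the calls for node $u$. Its distribution is fixed before these calls and is the same for all $z$.

If $z$ is a witness or $z=n+1$, an observation has conditional mean $b(\rho)+\mu^\rho(u)q_z(u,a)$. Here $b(\rho)$ is the contribution of tasks that do not visit $u$. By Proposition 2, with the stated probability,

$$g_z(u)\,\omega(u)\le\tau\qquad\text{for all such }z\text{ and all }u<z.\tag{2}$$

The rest of the proof is deterministic. Fix an admitted plan $\pi$ and write $p(w,u)=e(w,\pi(w),u)$. Let $m(v)=\mu^{\sigma_v}(v)$, with $m(1)=1$. We send a unit of flow along $\pi$, and truncate it at each witness to the amount that the learned plan delivers there. The inflow $x$ and retained flow $y$ are defined by $x(1)=1$ and

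$$x(u)=\sum_{w<u}y(w)p(w,u)\quad(u>1),\qquad
y(u)=\begin{cases}\min\{x(u),m(u)\}&u\text{ a witness},\\ x(u)&u\in B\setminus\{1\},\\ 0&u\in X.\end{cases}$$

For every function $h$ on $N$, the definition of $x$ gives

$$h(1)=\sum_w y(w)\Big[h(w)-\sum_u p(w,u)h(u)\Big]+\sum_w\big(x(w)-y(w)\big)h(w).\tag{3}$$

*Step 1: $x(u)\le C\omega(u)$ for every node $u$.* This is clear for $u=1$, so let $u>1$. For a witness $v$, put $K_{v,v}=1$. For $w>v$, put $K_{v,w}=0$ if $w\notin B$, and otherwise

$$K_{v,w}(\rho)=\sum_{v'\in B,\ v<v'\le w}e(v,\rho(v),v')\,F^e_{B,v',w}(\rho).$$

Splitting the flow according to its last witness gives $y(w)=\sum_v y(v)K_{v,w}(\pi)$, summed over witnesses $v\le w$. Hence

$$x(u)\le\sum_{v,w}\gamma_{v,w},\qquad \gamma_{v,w}=m(v)K_{v,w}(\pi)p(w,u),$$

where $v$ ranges over witnesses and $v\le w<u$.

Fix such a pair. With probability at least $1/(n^2A^2)$, the draw of $\rho$ selects this pair and uses $\pi(v)$ at $v$ and $\pi(w)$ at $w$. On this event,

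$$\mu^\rho(u)\ge m(v)K_{v,w}(\rho)p(w,u).$$

The terms $F^e_{B,v',w}(\rho)$ depend only on nodes strictly between $v$ and $w$, where $\rho$ comes from the key. For $w\in B$ with $w>v$, Proposition 1 and the Cauchy–Schwarz inequality therefore give, conditionally on the event,

$$\mathbb E\,K_{v,w}(\rho)^2\ge\frac1M\sum_{v'}p(v,v')^2F^e_{B,v',w}(\pi)^2\ge\frac{K_{v,w}(\pi)^2}{nM}.$$

For the other pairs, the inequality between the outer terms is trivial. The events for different pairs are disjoint, so

$$\omega(u)^2\ge\frac{\sum_{v,w}\gamma_{v,w}^2}{n^3A^2M}\ge\frac{x(u)^2}{n^5A^2M}.$$

This proves Step 1. Together with (2), it gives $y(u)g_z(u)\le C\tau$.

*Step 2: a witness cuts off at most $nC\tau$ of the flow.* Nothing is cut at node 1. For a witness $z>1$, let $-h(w)$ be the probability that $\sigma_z$ leads from $w$ to $z$. Thus $h(z)=-1$, and $h(w)=0$ for $w>z$.

For $w<z$, the bracket in (3) equals $q_z(w,\pi(w))-q_z(w,\sigma_z(w))\le g_z(w)$, and the term in the second sum is nonpositive. The two terms for $w=z$ add up to $-x(z)$. So $-m(z)\le nC\tau-x(z)$, which gives $x(z)-y(z)\le nC\tau$.

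*Step 3: the values.* Suppose that $h\le1$, that $h\le0$ on $X$, and that the bracket in (3) is at most $g_{n+1}(w)$ for all $w\notin X$. Steps 1 and 2 then give

$$h(1)\le nC\tau+n^2C\tau\le\varepsilon.$$

For statement 1, take $h=V_X^\pi-V^\sigma$. For $w\notin X$, the bracket equals $Q^\sigma(w,\pi(w))-V^\sigma(w)\le g_{n+1}(w)$.

For statement 2, take $h=V^\pi-V^{\pi[u]\sigma}$. The bracket is 0 for $w<u$, and equals $Q^\sigma(w,\pi(w))-V^\sigma(w)$ for $w\ge u$. □

With $\mathcal B=\{\emptyset\}$ we have $M=1$. So, whoever lies, polynomially many tasks suffice to come within $\varepsilon$ of what the honest part of the network can achieve.

Learn may spend many tasks on bad plans, and liars influence which plans these are. *The next question is whether a service that causes such losses can be identified before it has cost too much.* We give each service an account, and charge it with the loss that it causes in verified outcomes.

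**Procedure Repair.** Put $L=\lceil\ln(2T^3)\rceil$ and $\Gamma=880\,n^{11}A^3ML^4$, so that $T_\varepsilon=\Gamma/\varepsilon^2$. Let $I$ be the largest integer with $n^3A^2\Gamma\,4^I\le T$. Start with all services admitted and an arbitrary reference plan $\sigma$. For $i=1,\dots,I$, put $\varepsilon=2^{-i}$ and make attempts as follows.

1. Set all accounts to 0 and start Learn($\varepsilon$) on the admitted services.
2. Whenever Learn requests a task with plan $\pi$, perform a *round* of $n+1$ tasks, with plans $\pi[1]\sigma,\dots,\pi[n+1]\sigma$. Let their utilities be $U_1,\dots,U_{n+1}$. Give Learn the observation from the last task, whose plan is $\pi$.
3. For every node $u$, add $U_u-U_{u+1}$ to the account of service $\pi(u)$ at $u$.
4. If an account exceeds $3\varepsilon T_\varepsilon$, remove that service and start a new attempt. If it is the last service at its node, use $\sigma$ for all remaining tasks instead.
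5. If Learn finishes, its output becomes the reference plan and the next phase begins.

Use the last reference plan for any remaining tasks, and stop after $T$ tasks. Since $T_\varepsilon\le T$ in every phase, the requirement $L\ge J$ holds.

**Theorem 2.** *For every behavior, every $B\in\mathcal B$ and every lying strategy, the regret of Repair is at most $1200\,n^7A^{5/2}L^2\sqrt{MT}$. With probability at least $1-1/T$, no optimal service is ever removed.*

*Proof.* Put $\Lambda=\sqrt{n^3A^2\Gamma T}$. If $I<1$, nothing is removed and the regret is at most $T\le2\Lambda$. So assume $I\ge1$. In the analysis we complete a round that is cut short by the horizon, which can only add regret.

The *drift* of an account is the sum of the conditional means of its increments. An attempt has at most $T_\varepsilon$ rounds, and increments lie in $[-1,1]$. By the maximal Hoeffding–Azuma inequality, an account ever differs from its drift by more than $\varepsilon T_\varepsilon$ with probability at most $2\exp(-\Gamma/2)\le\exp(-L)/(nA)$.

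By Theorem 1, an attempt returns a plan that is not $\varepsilon$-safe with probability at most $T\exp(-L)$. There are at most $T$ attempts. So, except with probability $2T^2\exp(-L)\le1/T$, neither event ever occurs. Assume this from now on.

In each phase the reference plan is $2\varepsilon$-safe. Indeed, every plan is 1-safe, and removing services preserves safety.

*No optimal service is removed.* Suppose that none has been removed so far, and let $\pi^*$ use an optimal service at every node. Consider a round in which $\pi(u)$ is optimal. The plan $\bar\pi=\pi[u+1]\pi^*$ is admitted. It equals $\pi$ before $u$ and is optimal from $u$ on. Therefore

$$V(\pi[u]\sigma)\le V(\bar\pi)\le V(\bar\pi[u+1]\sigma)+2\varepsilon=V(\pi[u+1]\sigma)+2\varepsilon .$$

So the account of an optimal service has drift at most $2\varepsilon T_\varepsilon$, and never exceeds $3\varepsilon T_\varepsilon$.

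*Every attempt is cheap.* At the end of an attempt, each account is at most $3\varepsilon T_\varepsilon+1\le4\varepsilon T_\varepsilon$. Each drift is therefore at most $5\varepsilon T_\varepsilon$. The charges in a round telescope, so summing all drifts gives

$$\sum_{\text{rounds}}\big(V(\sigma)-V(\pi)\big)\le5nA\,\varepsilon T_\varepsilon .$$

Applying safety to $\pi$ and to $\pi^*$ gives

$$V^*-V(\pi[u]\sigma)\le V(\sigma)-V(\pi)+4\varepsilon .$$

Hence an attempt in phase $i$ has regret at most

$$(n+1)(5nA+4)\,\varepsilon T_\varepsilon\le18n^2A\,\Gamma\,2^i.$$

At most $nA$ attempts end with a removal, and each phase has at most one other attempt. After phase $I$, each task has regret at most $2^{-I}$. The exceptional event contributes at most 1 to the expectation. Since $nA\ge2$, the regret is at most

$$18n^2A\,\Gamma\,(nA+2)\,2^I+T2^{-I}+1\le36\Lambda+2\Lambda+1\le39\Lambda .$$

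Finally, $39\sqrt{880}<1200$. □

Given a sampler for the key, Repair needs only polynomial computation per task. It reads at most one claim per round.

*The last question is whether a coordinator could do much better by cross-checking all the claims.* It cannot.

**Theorem 3.** *Let $M=M(G,\mathcal B)$. For a universal constant $c>0$ and all $T\ge1$,*

$$R^*_T(G,\mathcal B)\ge c\min\{T,\sqrt{MT/n}\}.$$

*Proof.* First suppose $M<8n$. Let one route lead with certainty to a node with two services. Let these two services end in $d$ or $f$ with unknown probabilities, and let all other services fail. Truthful claims are then determined by the plan. The two-armed bandit lower bound of order $\sqrt T$ [1] proves the claim.

Now suppose $M\ge8n$. There is no $(M/2)$-key, so the open sets $\{\nu:\mathbb E_\nu F_\theta^2<2/M\}$ cover the simplex of distributions on plans. Take a finite subcover. The minimax theorem gives a distribution on these finitely many locks under which $\mathbb E_\theta F_\theta(\pi)^2\le2/M$ for every $\pi$. Conditioning on the most likely starting node $v$ gives a distribution $\lambda$ on locks starting at $v$, with

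$$\mathbb E_{\theta\sim\lambda}F_\theta(\pi)^2\le\kappa:=2n/M\le1/4\qquad\text{for every plan }\pi.\tag{4}$$

Fix a route from 1 to $v$, and let $\chi(\pi)$ indicate that $\pi$ agrees with it. In the behavior $e_0$, the services of this route lead along it with certainty. Every other service ends in $d$ or $f$ with equal probability.

Put $\varepsilon=\min\{1/4,(32\kappa T)^{-1/2}\}$. For $\theta=(B,v,w,e)$, obtain $e_\theta$ from $e_0$ by two changes.

- At nodes $u\in B$ with $v\le u<w$, use the transitions of $e$ to nodes of $B$ up to and including $w$. Split the remaining probability equally between $d$ and $f$.
- At $w$, let every service end in $d$ with probability $1/2+\varepsilon$, and in $f$ otherwise.

Under $e_\theta$ we have $V(\pi)=1/2+\varepsilon\chi(\pi)F_\theta(\pi)$. The functions $\chi$ and $F_\theta$ depend on disjoint sets of nodes, so $V^*=1/2+\varepsilon$.

Let the liars make the claims that would be true under $e_0$. No honest node after $v$ is ever visited. All claims are therefore the same function of the plan under $e_0$ and under every $e_\theta$, and only the outcomes carry information.

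Let $P_0$ and $P_\theta$ be the laws of the coordinator's history. For $0\le s\le1/4$, the divergence between Bernoulli laws satisfies

$$\mathrm{kl}(\tfrac12,\tfrac12+s)=-\tfrac12\ln(1-4s^2)\le4s^2.$$

The chain rule and (4) give

$$\mathbb E_\lambda\,\mathrm{KL}(P_0\|P_\theta)\le4\varepsilon^2\kappa T\le1/8.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Using (4) again, for every $t\le T$,

$$\mathbb E_\lambda\mathbb E_{P_\theta}F_\theta(\pi_t)\le\sqrt\kappa+1/4\le3/4 .$$

The average regret is thus at least $\varepsilon T/4=\min\{T/16,\sqrt{MT/n}/32\}$. □

Theorems 2 and 3 together prove (1).

## 4 Applications

To apply (1), we need bounds on the opacity. Call a route *hidden* if all its nodes lie in one member of $\mathcal B$.

**Proposition 3.**

1. *If no hidden route has more than $r\ge1$ nodes, the uniform distribution is an $A^{2(r-1)}$-key.*
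2. *If there are $Z$ hidden routes such that no plan agrees with two of them, then $M(G,\mathcal B)\ge Z$.*
3. *If every service has at most one next node, and there are $Z\ge1$ hidden routes in total, then $Z/n^2\le M(G,\mathcal B)\le Z$.*

*Proof.* For statement 1, take a lock and a plan $\pi$ with $F_\theta(\pi)=1$. The routes through the lock that agree with $\pi$ have total probability 1. A uniform plan agrees with each of them with probability at least $A^{-(r-1)}$. So $\mathbb EF_\theta(\rho)\ge A^{-(r-1)}$, and Jensen's inequality applies.

For statement 2, each route defines a lock in which its services lead along it with certainty and all others fail. The corresponding functions $F_\theta^2$ sum to at most 1. Any $M$-key therefore has $Z/M\le1$.

For statement 3, every lock is passed with certainty along a single hidden route. So we obtain a $Z$-key by choosing a hidden route uniformly and a plan that agrees with it. At least $Z/n^2$ hidden routes share both endpoints, and no plan agrees with two of these. Apply statement 2. □

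For example, suppose that tasks move from each layer of a network to the next, and that among any $r+1$ consecutive layers some unknown layer is honest. For fixed $r$, the regret is a polynomial times $\sqrt T$, up to logarithms, although a fraction $r/(r+1)$ of the layers may lie. An exponential dependence on $r$ is unavoidable in general: a chain of $r$ liars with $A$ parallel services at each step has opacity at least $A^{r-1}$.

Lying can also be much more costly than silence, because silence reveals the coalition. Take a source followed by $\ell$ layers of two nodes, with one service from every node to each node of the next layer. Let $\mathcal B$ consist of the sets with one node per layer. For each single $B\in\mathcal B$, the plan that stays in $B$ shows that $M(G,\{B\})=1$. But Proposition 3 gives $M(G,\mathcal B)\ge2^{\ell-1}$.

Next we consider the layered topology of the experiments in [13]. It has positions $(i,j)$ with $1\le i\le H$ and $j\in\mathbb Z_H$. Arcs lead from $(i,j)$ to $(i+1,j)$ and $(i+1,j+1)$, and every arc has its own agent.

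In our notation, each agent owns two nodes, recording whether the task is intact or damaged after its service. The services at these nodes are the two outgoing arcs, or a single final service in the last layer. An intact task may become damaged, but a damaged task does not recover. An honest source with one service feeds all the first arcs. As throughout, any service may also end the task.

Let $p_c$ be the critical probability of oriented bond percolation on the square lattice, numerically about $0.645$. We use two facts from [7]. If $p<p_c$, the probability of an open path of $\ell$ arcs from a given site is at most $\exp(-c_p\ell)$ for some $c_p>0$. If $p>p_c$, the probability that one of $\ell$ consecutive sites in a layer starts an infinite open path tends to 1 as $\ell\to\infty$.

**Corollary 1.** *In this network, let each agent be a liar independently with a known probability $p$. The following hold with probability tending to 1 as $H\to\infty$.*

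1. *If $p<p_c$, Repair with the uniform key has regret $H^{O(1)}\sqrt T\ln^2(2T)$ for every behavior and lying strategy.*
2. *If $p>p_c$, the minimax regret is at least $c\min\{T,\exp(\Omega(H))\sqrt T\}$, even if the liars are known.*

*The implied constants depend on $p$.*

*Proof.* Let $p<p_c$ and $r=\lceil3\ln H/c_p\rceil$. The region reachable from a position is part of the planar lattice. So the probability that some path consists of $r$ lying arcs is at most $H^2\exp(-c_pr)\le1/H$. Let $\mathcal B$ contain all coalitions without such a path. By Proposition 3, the uniform distribution is a $4^r$-key, and Theorem 2 applies.

Let $p>p'>p_c$ and $\ell=\lfloor H/2\rfloor$. Mark each lying arc independently with probability $p'/p$. Consider the paths of $\ell$ arcs that start in a fixed set of $\ell$ consecutive positions of the first layer. They lie in a planar region, so one of them is fully marked with probability tending to 1.

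Given the liars, if fewer than $(p/p')^{\ell/2}$ of these paths consist of lying arcs, a fully marked path exists with probability at most $(p'/p)^{\ell/2}$. Hence, with probability tending to 1, there are at least $(p/p')^{\ell/2}$ lying paths. At least a fraction $1/(2H)$ of them share their first arc. No plan agrees with two of the corresponding routes through intact nodes. Proposition 3 gives $M(G,\{B\})\ge\exp(\Omega(H))$, and Theorem 3 applies with $n=O(H^2)$. □

Finally, we return to the question about incentives raised in [13]. In the following two settings, honest reporting is an approximate equilibrium. The second places no restriction on coalitions.

**Corollary 2.**

1. *Suppose that every node has a unique optimal service, and that every other service has $Q^*(u,a)\le V^*(u)-\Delta$ with $\Delta>0$. Let an agent's income from a task be any function of the actual path and outcome, with values in $[0,1]$. Under Repair, lying by a coalition in $\mathcal B$ changes an agent's expected total income by at most $2R/\Delta$, where $R$ is the bound of Theorem 2.*
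2. *Suppose that every service has at most one next node, and that a service with a next node either reaches it or fails. Let the best complete sequence of services exceed all others in value by more than $\varepsilon$. Let each agent own one node and be paid the utility of the tasks that visit it. Run Learn($\varepsilon$) with $M=1$ and then keep its output. Then every coalition, of any size, has a member whose expected gain from a joint lie is at most $T_\varepsilon+T\,T_\varepsilon\exp(-L)$.*

*Proof.* For statement 1,

$$V^*-V(\pi)=\sum_u\mu^\pi(u)\big(V^*(u)-Q^*(u,\pi(u))\big).$$

So the expected number of tasks that use a non-optimal service is at most $R/\Delta$. Couple each task with an execution of the optimal plan until the first such service. The expected income is then within $R/\Delta$ of the income under the optimal plan. This holds both with and without lying.

For statement 2, put $\delta=T_\varepsilon\exp(-L)$. We may assume $\delta\le1$ and $T\ge T_\varepsilon$. Apply Theorem 1 with $\mathcal B=\{\emptyset\}$. If everyone is honest, an agent on the best sequence earns at least $(T-T_\varepsilon)(1-\delta)V^*$ in expectation. It can never expect more than $TV^*$. This settles every coalition that contains such an agent.

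For any other coalition, let $X$ be its set of nodes. With probability at least $1-\delta$, the output still follows the best sequence. Each member then has expected income at most $T_\varepsilon+\delta T$. □

For a suitable $L=O(\ln(nAT/\varepsilon))$, the gain in statement 2 is polynomial in $n$, $A$, $1/\varepsilon$ and $\ln T$.

## 5 Conclusions

For acyclic service networks with fixed behavior and verified outcomes, we determined the cost of untrustworthy reports up to polynomial factors. It is governed by the stretches of consecutive liars that a task may have to cross. Efficient diagnosis and repair need neither an honest majority nor the identification of any liar.

The restriction to false reports cannot simply be dropped. Let the source send half of the tasks to a node $b$, and spread the others evenly over $k$ nodes. At each of these nodes, one of two services succeeds and the other fails, with the good service chosen at random. All nodes except the source always claim 0. The opacity is 1.

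Now allow $b$ to change its service after reading the whole plan. If the plan is right at a fraction $\varphi$ of the $k$ nodes, let $b$ succeed with probability $\max\{0,3/4-\varphi\}$. Every plan with $\varphi\le3/4$ then has value $3/8$, while the best plan has value $1/2$. A fixed plan has $\varphi>3/4$ with probability at most $\exp(-k/8)$. The regret is therefore at least $T/16$ for $T\le\exp(k/8)/2$.

Three questions remain open. First, what is the cost of saboteurs who see only their own instructions? Second, how does the answer change without a coordinator, when each agent learns from its private observations as in [13]? Third, how far can the polynomial gap in (1) be reduced?
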